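# The Resolution of Fractional-Power Dictionaries for Change-Point Detection under Heavy Tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moment-based change-point detectors for heavy-tailed streams project a score onto a dictionary of clipped fractional powers. This paper determines how much of the score $s$ exponents can recover when the density has tail index $\alpha$. Without clipping, the exponents act asymptotically through one number, an effective order $S\le s$, and the dictionary is blind above the frequency $\frac{\alpha+1}{2\pi}\ln S$ in $\ln|x|$. For a score with simple complex poles the lost information decays as an explicit power of $S$. When one pole dominates, the best exponents coalesce at $(\alpha-1)/4$. For a score with a jump the loss decays only as $1/\ln S$, with an exact constant. Clipping at $\varphi_{\max}$ does not improve this order. With optimal exponents it divides the cost of a jump at $x$, $0<|x|<\varphi_{\max}$, by exactly $\{1+8/((\alpha+1)\ln(\varphi_{\max}/|x|))\}^{1/2}$.

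## 1 Introduction

### 1.1 The problem

A stream of independent observations switches from density $f_0$ to density $f_1$ at an unknown time. The generalized stochastic approximation of Zabolotnii (2026) monitors it with an affine combination of features from a dictionary $\Phi$. This increment is a multiple of the projection of the bounded score $h^*=(f_1-f_0)/(f_1+f_0)$ onto the dictionary. Its information $J$ therefore rises to a ceiling as the dictionary is completed. For small changes, the efficiency of the CUSUM, Shiryaev–Roberts and Shiryaev rules driven by it is governed by the captured fraction $\kappa(\Phi)$ of the Fisher information.

For heavy tails that paper proposes the features $|x|^a$ and $\operatorname{sgn}(x)|x|^a$, with $0<a\le1$, clipped at a level $\varphi_{\max}$. The exponents and the level are left to the analyst. Completeness does not tell the analyst what accuracy costs. The question here is how close $s$ exponents can come to the ceiling, even when they are chosen with full knowledge of the laws, and what the clipping does to the answer.

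### 1.2 Contributions

- *One number summarises the exponents.* Without clipping, an exponent $a$ contributes $\sin\{\pi(2a+1)/(\alpha+1)\}$ to an effective order $S$. The dictionary captures oscillations in $\ln|x|$ below the frequency $\frac{\alpha+1}{2\pi}\ln S$ and misses those above it. The transition has bounded width (Theorem 3.1).
- *Smooth scores are recovered at a power rate, and the best exponents coincide.* If the nearest singularities of the score are simple poles of argument $\omega$, the loss has exact order $S^{-(\alpha+1)\omega/\pi}$. With one dominant pole its constant does not depend on the exponents, which identifies all asymptotically optimal dictionaries (Theorem 3.2).
- *A jump requires exponentially many exponents, with or without clipping.* The least loss with $s$ exponents is asymptotic to a constant times $1/\ln s$, and the constant is found in both cases (Theorem 4.2). The clipped case is the main result. It holds for every $\alpha>0$, including tails for which the unclipped features have infinite variance.

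### 1.3 What is not claimed

**Remark 1.1 (Scope).** (i) All moments are population moments, and the centre of the dictionary is the origin. (ii) The constants are limits as the number of exponents grows, and no remainder term is given. (iii) For unclipped features the results concern $J$ and $\kappa$ only, because the delay bounds of Zabolotnii (2026) assume bounded features. (iv) The optimal rate for smooth scores under clipping is not determined.

### 1.4 Related work

Fractional moments are a standard tool for impulsive noise (Shao and Nikias, 1993). In maximum-entropy fitting their exponents are optimised numerically (Novi Inverardi and Tagliani, 2003). For the detection problem, Zabolotnii (2026) gives the ceiling, the tail condition on the exponents and the value of one added column, but no rate. The half-line version of the dictionary and its moment conditions are treated in *Half-Line PATP* (2026).

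The substitution $y=\ln|x|$ turns an unclipped dictionary into a space of real exponential sums, under a weight with two exponential tails. Expressing the distance from such a space through a Blaschke product is classical in the Müntz–Szász problem (Almira, 2007). Borwein and Erdélyi (1996) proved an inequality uniform in the exponents on a bounded interval. There the derivative can grow linearly in the number of terms.

The closest results concern a single repeated exponent, that is, polynomials in $y$ under the weight $e^{-|y|}$. Logarithmic approximation rates are due to Freud, Giroux and Rahman (1978) and Lubinsky (2006), and the logarithmic Markov factor to Nevai and Totik (1986). Bizeul and Klartag (2025) strengthened the $L^2$ estimate using the Laplace transform and a conformal map of a strip. Both tools are used below. Those results are inequalities up to constant factors for one sequence of spaces. The theorems here give exact constants, hold uniformly over the exponents, and cover clipped features, which are not exponential sums.

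Passing to a limit among entire functions of exponential type goes back to Bernstein; see Ganzburg (2021) for exponential weights. The gain from clipping is an instance of superoscillation (Berry, 1994).

## 2 Setting and the dictionaries

### 2.1 Model, metrics, assumptions

Let $m$ be a probability density on the line and $\|\cdot\|_m$ the norm of $L^2(m)$.

**Assumption 2.1 (Power tails).** For some $\alpha>0$, the function $(1+|x|)^{1+\alpha}m(x)$ is bounded above and below by positive constants.

**Definition 2.2 (Deficit).** For a real $h\in L^2(m)$ and a dictionary $\Phi$,
$$\mathcal E(\Phi;h)=\min\{\|h-p\|_m^2:\ p\in\operatorname{span}(1,\Phi)\}.$$

The deficit has two readings (Zabolotnii, 2026, Proposition 3.1 and Theorems 3.2 and 5.1).

For a *fixed pair*, take $m=(f_0+f_1)/2$ and let $\Delta=\int(f_1-f_0)^2/(f_1+f_0)$. Then
$$\mathcal E(\Phi;h^*)=\frac\Delta2-\frac J{2+J}.$$
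The gap between $J$ and its ceiling $2\Delta/(2-\Delta)$ is thus asymptotic to $8\mathcal E/(2-\Delta)^2$ as $\mathcal E\to0$.

For a *local family* with score $q$ and Fisher information $I$, take $m=f_0$. Then
$$\mathcal E(\Phi;q)=I\,\{1-\kappa(\Phi)\}.$$

### 2.2 Dictionaries

For a list $A=(a_1,\dots,a_s)$ in $(-1/2,\alpha/2)$, the *unclipped dictionary* is
$$\Phi_A=\{|x|^a,\ \operatorname{sgn}(x)|x|^a:\ a\in A\}.$$
This interval consists of exactly the exponents with finite second moment. An exponent listed $k$ times contributes its two columns multiplied by $\ln^j|x|$, $0\le j<k$, so logarithmic dictionaries are included.

For a finite set $A\subset(0,1]$ and a fixed $\varphi_{\max}>1$, the *clipped dictionary* $\Phi_A^{\rm c}$ is obtained by replacing $|x|^a$ with $\min(|x|^a,\varphi_{\max})$.

**Definition 2.3 (Effective order).** Put
$$\beta=\frac{\alpha+1}{2\pi},\qquad a_*=\frac{\alpha-1}4,\qquad \sigma(a)=\cos\frac{a-a_*}{\beta}=\sin\frac{\pi(2a+1)}{\alpha+1}.$$
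The effective order and the cut-off of $A$ are
$$S=\sum_{j=1}^s\sigma(a_j),\qquad T=\beta\ln(2S).$$

A limit as $S\to\infty$ is taken along an arbitrary sequence of lists. The lists need not be nested, and the exponents need not be separated.

## 3 Structure of the unclipped dictionary

**Theorem 3.1 (Cut-off).** *Let Assumption 2.1 hold, let $\psi\in L^2(m)$ be real and non-zero, and put $h_t(x)=\psi(x)\cos(t\ln|x|)$. As $S\to\infty$ and $t\to\infty$,*
$$\frac{\mathcal E(\Phi_A;h_t)}{\|h_t\|_m^2}\longrightarrow\begin{cases}0&\text{if }t-T\to-\infty,\\[2pt] 1&\text{if }t-T\to+\infty.\end{cases}$$

A change at frequency $t$ therefore becomes visible only when the number of exponents reaches the order $e^{2\pi t/(\alpha+1)}$. The dictionary contains both parities, so this blindness is not caused by symmetry.

**Theorem 3.2 (Rate and best exponents).** *Let Assumption 2.1 hold and let $h$ be real. Suppose that $h(x)$ and $h(-x)$, $x>0$, extend meromorphically to a sector $|\arg x|<\omega'$. Suppose that the extensions have finitely many poles, at least one in total, that all are simple, and that the extensions are bounded away from the poles. Let $\omega>0$ be the least absolute argument of a pole, and put $r=(\alpha+1)\omega/\pi$.*

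*(a) There are constants $0<c<C$ such that $cS^{-r}\le\mathcal E(\Phi_A;h)\le CS^{-r}$ for every $A$ with $S\ge1$.*

*(b) If neither extension has two poles of argument $\omega$, then $\mathcal E(\Phi_A;h)\sim C_*S^{-r}$ as $S\to\infty$. The constant $C_*>0$ depends only on $m$ and $h$.*

*(c) In case (b), the infimum of the deficit over lists of length $s$ is asymptotic to $C_*s^{-r}$. A sequence of lists attains this asymptotic value if and only if the empirical distribution of its exponents converges to the point mass at $a_*$.*

Appendix A.1 proves both theorems.

**Example 3.3 (Student location family).** For the law $t_\nu$ the location score is $q(x)=(\nu+1)x/(\nu+x^2)$. Hence $\alpha=\nu$, $\omega=\pi/2$ and
$$1-\kappa(\Phi_A)\sim C_\nu\,S^{-(\nu+1)/2}.$$
By symmetry only the odd columns are used. For $t_5$ one has $a_*=1$, so $x,\ x\ln|x|,\ x\ln^2|x|,\dots$ is asymptotically optimal among all unclipped power dictionaries. For the Cauchy law the proof gives the constant:
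$$1-\kappa(\Phi_A)\sim\frac{4}{\pi^2\sum_j\cos(\pi a_j)}.\tag{1}$$

**Example 3.4 (A finite shift).** Consider the change from $t_5$ to $t_5+\frac12$, which is one of the pairs simulated by Zabolotnii (2026). Here $h^*$ is rational. Its poles are the six simple zeros of $(5+x^2)^3+(5+(x-\frac12)^2)^3$, namely
$$\tfrac14(1\pm9i)\quad\text{and}\quad\tfrac14\{1\pm i(2\sqrt{21}\pm\sqrt3)\}.$$
So $\tan\omega=2\sqrt{21}-\sqrt3$, and $J$ approaches its ceiling at the rate $S^{-r}$ with $r=6\omega/\pi\approx2.74$.

## 4 Jumps and the effect of clipping

**Assumption 4.1 (Jumps).** The target $h$ is bounded, and each of the functions $y\mapsto h(\pm e^y)$ is a Lipschitz function plus finitely many steps. The steps have sizes $d_l$ and occur at distinct points $x_l\ne0$, where $m$ has one-sided limits.

The weight of a jump is
$$\bar m_l=\pi\inf_G\Big\{m(x_l-)\int_{-\infty}^0|G|^2+m(x_l+)\int_0^\infty|1-G|^2\Big\},\tag{2}$$
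where $G$ ranges over entire functions of exponential type at most one. It lies between the two one-sided limits. In particular $\bar m_l=m(x_l)$ when $m$ is continuous at $x_l$.

**Theorem 4.2 (Cost of a jump).** *Let Assumptions 2.1 and 4.1 hold.*

*(a) (Unclipped, any exponents.) As $S\to\infty$,*
$$\mathcal E(\Phi_A;h)\,\ln S\longrightarrow\frac2{\alpha+1}\sum_l d_l^2\,|x_l|\,\bar m_l .$$

*(b) (Clipped, best exponents.) As $s\to\infty$,*
$$\inf_{A\subset(0,1],\ |A|\le s}\mathcal E(\Phi^{\rm c}_A;h)\,\ln s\longrightarrow\frac2{\alpha+1}\sum_{l:\ |x_l|<\varphi_{\max}}\frac{d_l^2\,|x_l|\,\bar m_l}{\sqrt{1+\dfrac{8}{(\alpha+1)\ln(\varphi_{\max}/|x_l|)}}}\,.$$

Appendix A.2 contains the proof. The square root arises as follows. Clipping puts a corner into each column, at $|x|=\varphi_{\max}^{1/a}$. Outside the window $|x|<\varphi_{\max}$ the corners act as the knots of a linear spline, and $s$ knots can cancel a smooth function to relative accuracy $s^{-2}$. The analytic continuation of the increment from inside the window may therefore be as large as $s^2$ outside it. A band-limited function that is allowed to be large in one region can oscillate faster in another. The square root is the largest gain in frequency compatible with the allowance $s^2$.

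The construction also indicates how to choose the exponents. Half of them tend to zero, and the other half have equally spaced reciprocals.

**Example 4.3 (Change in an exceedance probability).** Let $f_0$ be the Cauchy density and $f_1=(1+\theta q)f_0$, with $q=\mathbf 1_{x>1}-\frac14$. Then $I=3/16$ and $f_0(1)=1/(2\pi)$. At $\varphi_{\max}=10$, the best clipped dictionary with $s$ exponents has
$$1-\kappa\sim\frac{8}{3\pi\sqrt{1+4/\ln10}}\cdot\frac1{\ln s}\approx\frac{0.513}{\ln s}.$$
A local efficiency of $1-\varepsilon$ requires $\exp\{(0.513\ldots+o(1))/\varepsilon\}$ exponents. The single feature $\mathbf 1_{x>1}$ has $\kappa=1$.

**Remark 4.4 (Apparent saturation).** Zabolotnii (2026, Remark 4.4) stops adding columns once the relative gain in $J$ falls below a tolerance $\varepsilon$. If the first column has $J>0$, this happens within $O(1/\varepsilon)$ columns, because $J$ is bounded. If $h^*$ satisfies Assumption 4.1 with a jump inside the window, part (b) shows that the remaining deficit is at least $c/\ln(1/\varepsilon)$. Small gains from further powers are thus weak evidence that the ceiling is near.

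## 5 Numerical illustration

Formula (1) can be checked independently when all $s$ exponents equal $a_*=0$. Under the Cauchy law, $y=\ln|x|$ has density $\pi^{-1}\operatorname{sech}y$, and $|q|=\operatorname{sech}y$. Put $u=\tan(\pi a/2)$ and $F_u(y)=\cos(\pi a/2)e^{ay}$. Then
$$\mathbb E[F_uF_{u'}]=\frac1{1-uu'},\qquad \mathbb E[F_u\operatorname{sech}y]=\frac{2\arctan u}{\pi u}.$$
The first identity says that the Taylor coefficients of $F_u$ in $u$ are the orthonormal polynomials, which are those of Meixner and Pollaczek. The second then gives $\kappa=8\pi^{-2}\sum_{0\le2j<s}(2j+1)^{-2}$.

| $s$ | 2 | 4 | 6 | 10 |
|---|---|---|---|---|
| exact $1-\kappa$ | 0.1894 | 0.0994 | 0.0669 | 0.0404 |
| formula (1) | 0.2026 | 0.1013 | 0.0675 | 0.0405 |

## 6 Open questions

*Smooth scores under clipping.* Exponents near zero reproduce the powers of $\ln|x|$, so the best clipped dictionary attains at least the rate $s^{-r}$ of Theorem 3.2. How far the corners can improve the power is not settled here.

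*Estimated moments.* The constructions use nearly dependent columns. The best resolution attainable from a calibration sample of given size remains to be found.

## Appendix A: Proofs

Constants $c,C$ never depend on the exponents or on their number. Scalars are complex, which does not change the deficit of a real target.

On each half-line put $x=\pm e^y$ and $w(y)=e^ym(\pm e^y)$, and write $h(y)$ for $h(\pm e^y)$. By Assumption 2.1,
$$w=v\,w_0,\qquad w_0(y)=(e^{-y}+e^{\alpha y})^{-1},\qquad c\le v\le C.$$
Let $\mathcal H=L^2(w_0)$, with norm $\|\cdot\|_0$, and let $d$ denote distance in $L^2(w)$. Let $V_A$ be spanned by the functions $y^je^{ay}$, where $a\in A$ and $j$ is less than the multiplicity of $a$.

The span of $(1,\Phi_A)$ lies between $V_A\oplus V_A$ and $V_{A'}\oplus V_{A'}$, where $A'$ is $A$ with a zero appended. The two effective orders differ by at most one. It therefore suffices to prove the unclipped statements for $d(h,V_A)^2$ and to add the two half-lines.

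### A.1 Proofs for Section 3

#### A.1.1 Three lemmas

The route is the Hardy-space form of the Müntz–Szász argument. Let $\Sigma=\{-\frac12<\operatorname{Re}z<\frac\alpha2\}$, $e_z(y)=e^{zy}$ and $\mathcal Lf(z)=\int fe_zw_0$. By Plancherel's theorem,
$$\|f\|_0^2=\int|fw_0|^2(e^{-y}+e^{\alpha y})\,dy=\frac1{2\pi}\int_{\partial\Sigma}|\mathcal Lf|^2\,|dz|.$$
By the theorem of Paley and Wiener (1934) for a strip, $\mathcal L$ maps $\mathcal H$ onto $H^2(\Sigma)$, the holomorphic functions with uniformly bounded $L^2$ norms on vertical lines. The functions $e_z$, $z\in\Sigma$, span a dense subspace of $\mathcal H$.

For $\Psi$ bounded and holomorphic on $\Sigma$, put $\Psi^\#(z)=\overline{\Psi(\bar z)}$ and $\Psi(D)=(\mathcal L^{-1}\Psi^\#\mathcal L)^*$. Since $\langle f,e_z\rangle_0=\mathcal Lf(\bar z)$,
$$\Psi(D)e_z=\Psi(z)e_z,\qquad\|\Psi(D)\|\le\sup_\Sigma|\Psi|.\tag{3}$$

The map $\zeta(z)=e^{i(z-a_*)/\beta}$ sends $\Sigma$ onto the right half-plane. The points $\zeta_j=\zeta(a_j)$ have modulus one and real part $\sigma(a_j)$. Define
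$$B(z)=\prod_j\frac{1-\bar\zeta_j\zeta}{1+\zeta_j\zeta}=\prod_j\Big(1-\frac{2\sigma(a_j)\zeta}{1+\zeta_j\zeta}\Big).\tag{4}$$
Its zeros in $\Sigma$ are the $a_j$. Its modulus is one on $\partial\Sigma$ and tends to one at both ends of the strip. The function $B^\#=\prod_j(\zeta-\zeta_j)/(\zeta+\bar\zeta_j)$ is a unimodular constant times $B$.

The $j$th factor of (4) has squared modulus $1-4\sigma(a_j)\operatorname{Re}\zeta/|1+\zeta_j\zeta|^2$. Since $4|\zeta|/(1+|\zeta|)^2\ge\min(|\zeta|,|\zeta|^{-1})$, it follows that
$$|B(a+it)|^2\le\exp\{-S\sigma(a)e^{-|t|/\beta}\}.\tag{5}$$

**Lemma A.1 (Distance).** *The operator $X=B(D)v^{-1}B(D)^*$ satisfies $c\le X\le C$, and*
$$d(h,V_A)^2=\langle X^{-1}B(D)h,B(D)h\rangle_0 .$$

*Proof.* A function $f$ is orthogonal to $V_A$ in $\mathcal H$ exactly when $\mathcal Lf$ vanishes on $A$ with multiplicity, that is, when $\mathcal Lf\in B^\#H^2(\Sigma)$. Thus $B(D)^*$ is an isometry onto this orthogonal complement, which gives the bounds on $X$. The complement of $V_A$ in $L^2(w)$ consists of the functions $v^{-1}B(D)^*g$. Hence
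$$d(h,V_A)^2=\sup_{g\in\mathcal H}\{2\operatorname{Re}\langle B(D)h,g\rangle_0-\langle Xg,g\rangle_0\},$$
and the supremum is attained at $g=X^{-1}B(D)h$. ∎

**Lemma A.2 (Direct and inverse estimates).** *Fix $b_0>0$.*

*(i) If $F$ is holomorphic and $|F|\le N$ for $|\operatorname{Im}y|<b_0$, then $d(F,V_A)\le CNS^{-\beta b_0}$.*

*(ii) If $P\in V_A$, $R\ge\max(S,3)$ and $|b|\le b_0$, then*
$$\|P^{(j)}\|_0\le C_j(\ln R)^j\|P\|_0,\qquad|P(y+ib)|\le Ce^{C|y|}R^{\beta|b|}(\ln R)\,\|P\|_0 .$$

*Proof.* (i) Take $a>0$ with $\pm a\in\Sigma$ and $ab_0\le1$, and write $F=(e^{ay}+e^{-ay})\tilde F$. The $L^2$ norms of $\tilde F$ on horizontal lines are at most $CN$. So its Fourier transform $g$ satisfies $\|e^{b_0|t|}g\|_2\le CN$.

By Fourier inversion and (3), $B(D)$ acts on $e^{\pm ay}\tilde F$ by multiplying $g$ by $B(\pm a+it)$. Since $e^{\pm2ay}w_0\le1$, (5) gives
$$\|B(D)F\|_0\le CN\sup_t e^{-b_0|t|}\exp\{-cSe^{-|t|/\beta}\}\le CNS^{-\beta b_0}.$$

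(ii) The idea, as in Sarason (1967), is to replace an unbounded multiplier by a bounded interpolant. By conjugation assume $b\ge0$. Each factor of $B^\#$ has modulus at most one, and for $|\zeta|\ge2$ it differs from one by at most $4\sigma(a_j)/|\zeta|$. Hence $|1-B^\#|\le\min(2,4R/|\zeta|)$ throughout $\Sigma$.

Fix an integer $k\ge\beta(b_0+1)$ and put $\Psi(z)=e^{ibz}(1-B^\#(z))^k$. As $|e^{ibz}|=|\zeta|^{\beta b}$, one has $|\Psi|\le2^k(2R)^{\beta b}$ for $b\le b_0+1$. Moreover $\Psi$ agrees with $e^{ibz}$ on $A$, with multiplicity. By (3) and its derivatives in $z$, $\Psi(D)P=P(\cdot+ib)$. Therefore
$$\|P(\cdot+ib)\|_0\le CR^{\beta|b|}\|P\|_0\qquad(|b|\le b_0+1).$$
Real translations by at most one are uniformly bounded on $\mathcal H$. Cauchy's formula and the mean-value inequality, both on discs of radius $1/\ln R$, now give the two claims. ∎

Let $E_t$ denote multiplication by $e^{ity}$, which is unitary on $\mathcal H$.

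**Lemma A.3 (Scaling limit).** *Let $S\to\infty$. Suppose either that $t=T$, and put $\Theta=e^{-\zeta}$, or that $t-T\to+\infty$, and put $\Theta=1$. Then $E_{-t}B(D)E_t\to\Theta(D)$ strongly. If functions $f_A$ satisfy $E_{-t}B(D)f_A\to G$ in $\mathcal H$, then*
$$d(f_A+\bar f_A,V_A)^2\to2\langle X_\Theta^{-1}G,G\rangle_0,\qquad X_\Theta=\Theta(D)v^{-1}\Theta(D)^* .$$

*Proof.* One has $\zeta(z+it)=e^{-(t-T)/\beta}\zeta(z)/(2S)$. So (4) gives $B(z+it)\to\Theta(z)$ on the closed strip.

By (3), $E_{-t}B(D)E_t$ is the contraction associated with $B(\cdot+it)$. It converges on each $e_z$, and hence strongly. Its adjoint converges strongly by dominated convergence on $\partial\Sigma$. Thus $E_{-t}XE_t\to X_\Theta$ strongly. The inverses also converge strongly, since $X\ge c$.

By Lemma A.1, $d(f_A,V_A)^2\to\langle X_\Theta^{-1}G,G\rangle_0$, and $\bar f_A$ has the same distance. Finally, $B(D)\bar f_A$ is a unimodular constant times $\overline{B(D)f_A}$. The cross term therefore has modulus $|\int e^{2ity}(X_\Theta^{-1}G)\,G\,w_0|+o(1)$, which tends to zero by the Riemann–Lebesgue lemma. ∎

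#### A.1.2 Proof of Theorem 3.1

Write $h_t=f+\bar f$ with $f=\frac12E_t\psi$. By the Riemann–Lebesgue lemma, $\int h_t^2w\to\frac12\int\psi^2w$.

If $t-T\to+\infty$, Lemma A.3 applies with $G=\psi/2$ and $X_\Theta^{-1}=v$. It gives the same limit for $d(h_t,V_A)^2$.

If $t-T\to-\infty$, then $B(z+it)\to0$ for each $z\in\Sigma$ by (5). So $E_{-t}B(D)E_t\to0$ strongly, and Lemma A.1 gives $d(f,V_A)\to0$. ∎

#### A.1.3 Proof of Theorem 3.2

The poles are subtracted and treated by Lemma A.3. In the variable $y$ the sector is a strip. On the real line write
$$h=f+\bar f+h_1,\qquad f(y)=\sum_l\frac{c_l}{y-y_l+i\omega},$$
where the $y_l$ are real and distinct, and $h_1$ is bounded and holomorphic in a strip of half-width greater than $\omega$. On at least one half-line the sum is non-empty. Since $r=2\beta\omega$, Lemma A.2(i) gives $d(h_1,V_A)^2=o(S^{-r})$.

Use $(y+i\omega)^{-1}=-i\int_0^\infty e^{-\omega t}e^{ity}dt$ and (3), and shift $t$ by $T$:
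$$e^{\omega T}E_{-T}B(D)f=-i\sum_lc_le^{-iTy_l}\int_{-T}^\infty B(iT+it)\,e^{-\omega t}e^{it(y-y_l)}\,dt .$$
By (5), $|B(iT+it)|\le\exp(-ce^{-t/\beta})$ for $t\ge-T$. By dominated convergence the integral tends, uniformly in $y$, to $G_0(y-y_l)$, where
$$G_0(y)=\int_{\mathbb R}\exp\{-\zeta(0)e^{-t/\beta}\}e^{-\omega t}e^{ity}\,dt=\beta\,e^{a_*(y+i\omega)}\,\Gamma\big(\beta(\omega-iy)\big).$$

Pass to a subsequence along which each $e^{-iTy_l}$ tends to some $\epsilon_l$. Since $e^{2\omega T}=(2S)^r$, Lemma A.3 gives
$$(2S)^r\,d(h,V_A)^2\to2\langle X_\Theta^{-1}G,G\rangle_0,\qquad G=\sum_lc_l\epsilon_lG_0(\cdot-y_l).\tag{6}$$
The Fourier transform of $G_0$ has no zeros, so its translates are linearly independent. When the sum is non-empty, the limit therefore lies between two positive constants, uniformly over the compact set of phases.

This proves (a) for $S\ge S_0$, with $S_0$ large. For $1\le S<S_0$ the upper bound is trivial. The lower bound follows by appending $\lceil S_0\rceil$ copies of $a_*$, which cannot increase the deficit. The same argument bounds the deficit away from zero for $S<1$.

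With one pole, the limit in (6) does not depend on the phase, which proves (b). For (c), note that $S\le s$, with equality when every exponent is $a_*$. A sequence of lists is thus optimal exactly when $S/s\to1$. This is the stated condition, because $\sigma$ is continuous on $[-\frac12,\frac\alpha2]$ and equals one only at $a_*$.

For the Cauchy score, $v=\beta=1/\pi$, $a_*=0$, $r=1$, $y_1=0$ and $|c_1|=1$. Also $|G_0|^2=1/(\pi\cosh y)$, so the limit in (6) is $2/\pi^2$ on each half-line. Adding the two and dividing by $I=\frac12$ gives (1). ∎

### A.2 Proofs for Section 4

#### A.2.1 Notation

*Clipped sums.* Put $L=\ln\varphi_{\max}$ and
$$K(y,k)=\frac kL\big(e^{L(y-k)/k}-1\big)=\int_0^{y-k}e^{Lt/k}\,dt .$$
For $a=L/k$ one has $\min(e^{ay},e^L)=e^L\{1+aK(y,k)\mathbf 1_{y<k}\}$. On a half-line, the span of the constants and $s$ clipped powers therefore consists of functions
$$p(y)=c_0+\int_{k>y}K(y,k)\,\lambda(dk),\tag{7}$$
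where the measure $\lambda$ has at most $s$ atoms, called *knots*, in $[L,\infty)$.

*The majorant.* From now on $z=y+ib$. Let $\gamma=8/(\alpha+1)=4/(\pi\beta)$. On the plane slit along $(-\infty,L]$ and $[L+\gamma,\infty)$ define, with the principal root,
$$u(z)=\beta\operatorname{Re}\int_L^z\sqrt{\frac{L+\gamma-t}{t-L}}\,dt .$$
This function is harmonic there, is even in $b$, and extends continuously to $\mathbb C$. It equals $0$ on the left slit and $\beta\pi\gamma/2=2$ on the right slit, and it increases on the interval between them.

For $b>0$ one has $\partial_bu>0$, so $u$ is subharmonic on $\mathbb C$. Expansion at infinity shows that $u-\beta|b|$ is bounded. The maximum principle then gives
$$\beta|b|\le u(z)\le2+\beta|b|.\tag{8}$$
Also $|u(z)-u(z')|\le C|z-z'|^{1/2}$ for $|z-z'|\le1$. Near a point $y_0<L$,
$$u(z)=\{\Omega(y_0)+o(1)\}|b|\quad(z\to y_0),\qquad\Omega(y_0)=\beta\sqrt{1+\frac\gamma{L-y_0}}.\tag{9}$$

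*Smoothed steps.* Call $Q$ a smoothed step if $Q(\xi)=\int_{-\infty}^\xi g$, where $\int g=1$ and $\hat g\in C_c^\infty(-1,1)$. Such a $Q$ is entire. Integrating the Paley–Wiener bound for $g$ along horizontal lines gives
$$|Q(\xi)-\mathbf 1_{\operatorname{Re}\xi>0}|\le C(1+|\xi|)^{-6}e^{|\operatorname{Im}\xi|}.\tag{10}$$

If $G$ has finite cost in (2), then $G-Q$ is in $L^2$ and has spectrum in $[-1,1]$. Approximating $G-Q$ by functions with Fourier transform in $C_c^\infty(-1,1)$ shows that smoothed steps approach the infimum in (2).

The transform of $\mathbf 1_{\xi>0}-G$ is $1/(it)$ for $|t|>1$ and is arbitrary on $[-1,1]$. With unit weights the infimum is therefore $1/\pi$. This proves the properties of $\bar m_l$ stated after (2).

#### A.2.2 Continuation of a clipped sum

**Lemma A.4.** *Let $p$ have the form (7) with $s\ge3$, and let $P=c_0+\int K(\cdot,k)\lambda(dk)$ be the entire function equal to $p$ on $(-\infty,L]$. For each fixed $b_0$ and $|b|\le b_0$,*
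$$|P(y+ib)|\le Ce^{C|y|}\,s^{2+\beta|b|}(\ln s)^7\,\|p\|_0 .$$

*Proof.* Knots may be arbitrarily close, so the coefficients cannot be bounded one at a time. The proof bounds the regular part of a second derivative of $p$ instead.

On $y>0$ put $\mathcal D=\partial_y^2-(L/y)\partial_y$, with formal adjoint $\mathcal D^*$. Let
$$K_1(y,k)=\mathcal DK(y,k)=(L/k-L/y)\,e^{L(y-k)/k}.$$
Both $K$ and $K_1$ vanish at $y=k$, and $\partial_yK(k,k)=1$. Hence
$$\mathcal Dp=H-\lambda,\qquad H(y)=\int_{k>y}K_1(y,k)\,\lambda(dk).$$
If $f$ is continuous, piecewise smooth and compactly supported in $(0,\infty)$, integration by parts gives
$$\int f\,d\lambda=\int fH-\int p\,\mathcal D^*f,\tag{11}$$
where $\mathcal D^*f$ has point masses at the corners of $f$.

Write $|f|_*^2=\int_{L/2}^\infty|f|^2e^{-\alpha y}dy$, $n=\ln s$ and $N=|H|_*+\|p\|_0$. The number $N$ is finite.

*Step 1: $N$ controls $P$.* Let $k_1=\max(L,4L/\alpha)$. Take a smooth $\chi$ equal to $1$ for $k\le k_1$ and $0$ for $k\ge2k_1$. Take a smooth $\chi_0$ equal to $0$ for $k\le2L/3$ and $1$ for $k\ge L$. Split $P=P_1+P_2$, with $P_2=\int\chi_0\chi K\,d\lambda$. Then $P_1$ has at most $s+1$ exponents, all in $[0,\alpha/4]$, so Lemma A.2(ii) applies to it with $R=s+1$.

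Apply (11) to the smooth function $k\mapsto\chi_0\chi K(y+ib,k)$. This gives $|P_2(y+ib)|\le Ce^{C|y|}N$ for $|b|\le b_0$, and $|P_2(y)|\le CN$ for real $y\le L$.

For $y\ge L/2$,
$$p-P_1=\int M\,d\lambda,\qquad H-\mathcal DP_1=\int M_1\,d\lambda,$$
where $M$ and $M_1$ are $K$ and $K_1$ multiplied by $\chi_0(k)\{\chi(k)-\mathbf 1_{k\le y}\}$. Both kernels are continuous and compactly supported in $k$. Their $k$-derivatives have uniformly bounded jumps at $k=y$. Off the diagonal, the kernels and their derivatives of order at most two are bounded by
$$C\exp\{\alpha(y-k)/2-\alpha|y-k|/8\}.$$
Indeed, for $k<y$ they vanish unless $L/k\le\alpha/4$, and they are then at most $C(1+y-k)^3e^{\alpha(y-k)/4}$. For $k>y$ they vanish unless both variables lie in $[L/2,2k_1]$.

By Young's inequality, a kernel with this bound defines a bounded operator for $|\cdot|_*$. So (11) gives $|p-P_1|_*\le CN$. Since $P_1=p-P_2$ on $(-\infty,L]$, it follows that $\|P_1\|_0\le CN$.

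*Step 2: $H$ varies slowly.* Apply (11) to $M_1$. This gives $H=H_1+H_2$, where
$$H_1=\mathcal DP_1+\int M_1(\cdot,k)H(k)\,dk,\qquad|H_2|_*\le C\|p\|_0 .$$
Because $M_1$ is continuous across the diagonal, the integral can be differentiated under the sign. Lemma A.2(ii) and Step 1 then give $|H_1'|_*\le Cn^3N$.

*Step 3: $H$ is small between knots.* Cut $[L/2,\infty)$ into cells $I$ of length $\eta\le1$, and cut each cell into $2s$ equal parts. At least $s$ parts have no knot in their interior. Placing equal smooth bumps inside $s$ of them gives a probability density $f_I$ on $I$ with
$$|f_I|\le C/\eta,\qquad|\mathcal D^*f_I|\le C\eta^{-1}(s/\eta)^2,\qquad\int f_I\,d\lambda=0 .$$
By (11), $\int f_IH=\int p\,\mathcal D^*f_I$. Hence, with norms in $L^2(I)$,
$$\|H_1\|\le\eta^{1/2}\Big|\int f_IH_1\Big|+\eta\|H_1'\|\le C(s/\eta)^2\|p\|+C\|H_2\|+\eta\|H_1'\| .$$
The weight $e^{-\alpha y}$ varies by a bounded factor on each cell. Squaring and summing over the cells gives
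$$N\le C(s/\eta)^2\|p\|_0+C\eta n^3N .$$
With $\eta=c/n^3$ the last term is absorbed, so $N\le Cs^2n^6\|p\|_0$. Step 1 and the pointwise bound in Lemma A.2(ii) finish the proof. ∎

#### A.2.3 Attainment of the resolution

Let $n=\ln s$ and $Y=5n/\alpha$, with $s$ large. Let $W_s$ be spanned by the polynomials in $y$ of degree less than $s$, together with the functions $K(y,k)\mathbf 1_{y<k}$ for $s+1$ equally spaced knots from $L$ to $Y$.

**Lemma A.5.** *Let $y_0<L$ and $0<\rho<\Omega(y_0)$, and let $Q$ be a smoothed step. Then $Q_s(y)=Q(\rho n(y-y_0))$ satisfies $d(Q_s,W_s)=O(1/n)$.*

*Proof.* The following estimate is used. Let $\phi$ be subharmonic, and consider a horizontal strip of finite width. If $\int|f|^2e^{-2\phi}<\infty$ on the strip, then $\bar\partial g=f$ has a solution there with
$$\int|g|^2e^{-2\phi}\le C\int|f|^2e^{-2\phi},$$
where $C$ depends only on the strip. This is Theorem 2.2.1′ of Hörmander (1965), applied to the weight $2\phi+b^2$.

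Fix $\delta\in(0,1)$ with $(1-\delta)\Omega(y_0)>\rho$. Put $\phi=(1-\delta)nu$ and $b_0=3/(\delta\beta)$.

*Step 1: a holomorphic function of controlled growth.* By (9), there is $\varepsilon>0$ with $y_0+3\varepsilon<L$ such that $\phi\ge\rho n|b|$ for $|z-y_0|\le2\varepsilon$. Let $\chi_1$ be smooth, equal to $1$ for $|z-y_0|\le\varepsilon$ and to $0$ for $|z-y_0|\ge2\varepsilon$. Let $\chi_2$ be a smooth function of $y$ equal to $\mathbf 1_{y>y_0}$ for $|y-y_0|\ge\varepsilon/2$. On $|b|<b_0+1$ put
$$\tilde G=\chi_1Q_s+(1-\chi_1)\chi_2,\qquad\text{so that}\qquad\bar\partial\tilde G=(Q_s-\chi_2)\bar\partial\chi_1+(1-\chi_1)\bar\partial\chi_2 .$$

The function $\bar\partial\tilde G$ is supported in a fixed bounded set on which $|z-y_0|\ge\varepsilon$, and it satisfies $|\bar\partial\tilde G|\le Cn^{-6}e^\phi$. Where $|y-y_0|\ge\varepsilon/2$, this is (10). Elsewhere on the support $|b|\ge\varepsilon/2$, so $e^\phi\ge e^{cn}$ by (8), which covers the additional bounded terms.

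Solve $\bar\partial g=\bar\partial\tilde G$ with $\int|g|^2e^{-2\phi}\le Cn^{-12}$. On a disc of radius $\varrho$ about $z$, the Cauchy–Pompeiu formula averaged over radii gives
$$|g(z)|\le C\varrho^{-1}\|g\|_{L^2(\text{disc})}+C\varrho\sup_{\text{disc}}|\bar\partial g|.$$
For $\varrho=n^{-2}$, the function $\phi$ varies by $O(1)$ on the disc. Hence $|g|\le Cn^{-4}e^\phi$ for $|b|\le b_0$.

The function $G=\tilde G-g$ is holomorphic. By (8), (10) and Cauchy's estimate on discs of radius $1/n$,
$$|G|\le Cs^{(1-\delta)(2+\beta|b|)},\qquad\sup_{\mathbb R}|G''|\le Cn^2s^{2-2\delta},\qquad\sup_{y\le L}|G-Q_s|\le Cn^{-4}.$$
On $|z-L|\le n^{-2}$ one has $|G-1|\le Cn^{-4}$. So $G(L)=1+O(n^{-4})$ and $G'(L)=O(n^{-2})$.

*Step 2: cancellation to the right of $L$.* Let $\mathsf N$ be the standard normal distribution function. It is entire and satisfies $|\mathsf N(t+ib)|\le e^{b^2/2}\mathsf N(t)$. For $k\in[L,Y]$ put
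$$\tilde K(y,k)=K(y,k)\,\mathsf N(\delta n/4-Ly/k).$$
Since $e^t\mathsf N(-t)$ is bounded, this kernel has three properties:

- $|\tilde K|\le Cns^{\delta/4}$ for $|b|\le b_0$;
- $|K-\tilde K|\le Ce^{-cn^2}$ for real $y\le k$;
- $|\partial_y^2\tilde K|\le Ck^{-1}\min(e^{L(y-k)/k},s^{\delta/4})$ for real $y\ge k$.

Let $\lambda$ be the continuous solution on $[L,Y]$ of the Volterra equation
$$\mathsf N(\delta n/4-L)\,\lambda(y)+\int_L^y\partial_y^2\tilde K(y,k)\lambda(k)\,dk=G''(y).$$
Two integrations give
$$\int_L^y\tilde K(y,k)\lambda(k)\,dk=G(y)-G(L)-G'(L)(y-L).\tag{12}$$

To bound $\lambda$, fix $k_2>L$. On $[L,k_2]$, Gronwall's inequality gives $|\lambda|\le C(k_2)\sup|G''|$. For $y>k_2$,
$$|\lambda(y)|\le C(k_2)s^{\delta/4}\sup|G''|+\frac C{k_2}\int_{k_2}^ye^{L(y-k)/k_2}|\lambda(k)|\,dk .$$
A second application of Gronwall's inequality gives $|\lambda|\le C(k_2)s^{\delta/4}e^{C'Y/k_2}\sup|G''|$, with $C'$ independent of $k_2$. For $k_2$ large and fixed, $e^{C'Y/k_2}\le s^{\delta/4}$. Hence $|\lambda|\le Cs^{2-\delta}$.

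Now define
$$F=G-\int_L^Y\tilde K(\cdot,k)\lambda(k)\,dk,\qquad F_1(y)=\int_L^YK(y,k)\mathbf 1_{y<k}\,\lambda(k)\,dk .$$
The function $F$ is holomorphic, with $|F|\le Cs^{2+(1-\delta)\beta|b|}$ for $|b|\le b_0$.

Up to an error $O(e^{-cn^2})$, the sum $F+F_1$ equals $G$ for $y\le L$. By (12), it equals $G(L)+G'(L)(y-L)=1+O(1/n)$ on $[L,Y]$, up to the same error. Beyond $Y$ it is $O(s^2)$, and $\int_Y^\infty w=O(s^{-5})$. So $F+F_1$ is within $O(1/n)$ of $Q_s$ in $L^2(w)$.

*Step 3: passage to $W_s$.* The polynomials of degree less than $s$ form $V_A$ for the list of $s$ zeros, whose effective order is $s\sigma(0)$. By Lemma A.2(i), $d(F,W_s)\le Cs^{2-\delta\beta b_0}=C/s$.

In $F_1$, replace $k\mapsto K(y,k)\mathbf 1_{y<k}$ by its linear interpolant at the knots. The result lies in $W_s$. The interpolated function has at most one corner, of size one. Away from the corner its second derivative is zero or $t^2e^{t-L}/(Lk)$ with $t=Ly/k\le L$, so it is bounded uniformly in $y$. The interpolation error in $L^1(dk)$ is therefore at most $CY(Y/s)^2$. Thus $d(F_1,W_s)\le Cn^3s^{-\delta}$. ∎

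#### A.2.4 Proof of Theorem 4.2

Work on one half-line, with jumps at $y_l=\ln|x_l|$. In case (a) put $n=\ln S$ and $\Omega_l=\beta$. In case (b) put $n=\ln s$, with $\Omega_l=\Omega(y_l)$ for $y_l<L$ and $\Omega_l=\infty$ otherwise. In both cases the claimed limit is
$$\sum_l\frac{d_l^2\,|x_l|\,\bar m_l}{\pi\Omega_l}.\tag{13}$$

*Lower bound in case (b).* Consider functions $p=p_s$ of the form (7), along a subsequence on which $n\int|h-p|^2w$ has a finite limit. It suffices to show that this limit is at least (13). The norms $\|p\|_0$ are bounded. With $P$ as in Lemma A.4, the function
$$U(z)=\tfrac12\ln\int_0^1|P(z-t/n)|^2\,dt$$
is subharmonic. For real $y\le L$,
$$e^{2U(y)}\le2\sup|h|^2+2n\int_{y-1/n}^y|h-p|^2\le Ce^{C|y|}.$$

Fix $\varepsilon>0$ and put $b_0=(2+\varepsilon)/(\varepsilon\beta)$. By Lemma A.4, $U\le n(2+\varepsilon+\beta|b|)+C(1+|y|)$ for $|b|\le b_0$. Together with (8), these bounds give
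$$U\le(1+\varepsilon)nu+C(1+|y|)$$
on both slits and on the lines $|b|=b_0$.

Choose $C'$, independent of $s$, so that $C'\operatorname{Re}\cosh(z/b_0)\ge C(1+|y|)$ in the strip. The function $U-(1+\varepsilon)nu-C'\operatorname{Re}\cosh(z/b_0)$ is subharmonic in the slit strip. It is non-positive on the boundary and tends to $-\infty$ as $|y|\to\infty$. So it is non-positive throughout. In particular, $U\le(1+\varepsilon)nu+C$ in a fixed neighbourhood of each $y_l<L$.

By (9) and the mean-value inequality, the functions $\xi\mapsto P(y_l+\xi/n)$ are locally uniformly bounded. Along a further subsequence they converge, for every such $l$, to entire functions $G_l$ with $|G_l(\xi)|\le Ce^{(1+\varepsilon)\Omega_l|\operatorname{Im}\xi|}$. Fatou's lemma on disjoint neighbourhoods of the jumps gives
$$\lim n\int|h-p|^2w\ \ge\sum_{y_l<L}\Big\{w(y_l-)\int_{-\infty}^0|h(y_l-)-G_l|^2+w(y_l+)\int_0^\infty|h(y_l+)-G_l|^2\Big\}.$$
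Definition (2) is symmetric in the two one-sided limits, by the substitution $G(\xi)\mapsto1-G(-\xi)$. After rescaling $\xi$, it bounds the $l$th term below by $d_l^2|x_l|\bar m_l/\{\pi(1+\varepsilon)\Omega_l\}$. Let $\varepsilon\downarrow0$.

*Lower bound in case (a).* Repeat the argument with $P=p\in V_A$, with $\beta|b|$ in place of $u$, and with Lemma A.2(ii) in place of Lemma A.4. The bound $U\le C(1+|y|)$ now holds on the whole real axis, and the maximum principle is applied in each half of the strip.

*Upper bound in case (a).* Write $h=h_0+\sum_ld_l\mathbf 1_{y>y_l}$, with $h_0$ bounded and Lipschitz.

Convolve $h_0$ with $\rho nQ'(\rho n\,\cdot)$, where $Q$ is a smoothed step and $\rho=\beta/2$. The result is uniformly within $O(1/n)$ of $h_0$, and it is $O(e^{\beta n/2})$ for $|b|\le1$. By Lemma A.2(i), $d(h_0,V_A)=O(1/n)$.

Next take $\rho_l<\Omega_l$ and smoothed steps $Q_l$. By (10) and Lemma A.2(i), each $Q_l(\rho_ln(\cdot-y_l))$ is within $O(1/n)$ of $V_A$. By (10) and dominated convergence,
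$$n\int\Big|\sum_ld_l\{\mathbf 1_{y>y_l}-Q_l(\rho_ln(y-y_l))\}\Big|^2w\ \to\ \sum_l\frac{d_l^2}{\rho_l}\Big\{w(y_l-)\int_{-\infty}^0|Q_l|^2+w(y_l+)\int_0^\infty|1-Q_l|^2\Big\}.$$
Letting $\rho_l\uparrow\Omega_l$ and optimising the $Q_l$ gives (13).

*Upper bound in case (b).* First remove the jumps with $y_l\ge L$. The function $\partial_kK(y,y_l)\mathbf 1_{y<y_l}$ is bounded, has a unit jump at $y_l$, and is Lipschitz on either side. It is an $L^2(w)$ limit of difference quotients of two clipped powers. So each such jump can be subtracted, at the price of two exponents and a change in $h_0$.

For the remaining jumps, repeat the argument of case (a) with $W_s$ in place of $V_A$. The polynomials in $W_s$ approximate $h_0$, and Lemma A.5 approximates the smoothed steps.

It remains to obtain the polynomials from clipped powers. As $\eta\downarrow0$,
$$\eta^{-j}\sum_{i=0}^j(-1)^{j-i}\binom ji\min(e^{i\eta y},e^L)\longrightarrow y^j\quad\text{in }L^2(w),$$
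where $i$ is the summation index. Indeed, for $j\ge1$ the left side equals $\{(e^{\eta y}-1)/\eta\}^j$ when $y\le L/(j\eta)$. It is $O(\eta^{-j})$ on the remaining set, whose weight is $O(e^{-\alpha L/(j\eta)})$. The constant on a single half-line is likewise the limit of a clipped power whose exponent tends to zero.

Every approximant used above, on both half-lines together, is therefore a limit of elements of clipped spans with at most $2s+C$ exponents. The infimum in (b) is monotone in the number of exponents, and $\ln(2s+C)\sim\ln s$. Adding the two half-lines completes the proof. ∎
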